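# GENERIC MULTIVARIATE GAUSSIAN INTEGRALS HAVE NO FINITE EXPRESSION IN FEW-FACTOR INTEGRALS

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian integral whose correlation matrix has $K$ factors reduces to a $K$-dimensional integral. Dash expanded the general $N$-dimensional Gaussian integral as an infinite series of such integrals. We prove that no finite formula can replace the series when $N\ge 4K+2$ and the correlations are algebraically independent, as they are for almost every matrix. The formulas excluded may use $K$-factor integrals in any number of variables, and may multiply, differentiate, nest and invert them. Thus one-factor integrals fail from dimension six on, and the number of factors needed grows linearly with $N$. We prove corresponding results for generic models with at least $2K+1$ factors, and for orthant probabilities, as functions of the correlations, in even dimensions $N\ge4K+4$.

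## 1. Introduction

Factor structure is a standard way to make a multivariate Gaussian integral tractable. With $K$ factors, the integral in any dimension becomes a $K$-dimensional integral of a product of univariate normal functions [i]. New formulas of this type continue to appear [ii]. Dash [iii] proposed to reach an arbitrary correlation matrix by perturbing about a factor matrix. This gives an infinite series of $K$-dimensional integrals, which he accelerates with Padé approximants.

In this paper, we ask whether an infinite process is needed. There is reason to hope that it is not. Every Gaussian integral is a finite signed sum of integrals with tridiagonal correlation matrices [iv], and these have fewer parameters than a one-factor matrix. The known finite reductions, by this dissection or by the formulas of Schläfli and Plackett [v], use integrals of dimension about $N/2$. We know of no earlier lower bound that applies to factor integrals. Counting parameters gives none. Neither does the rank of the differential system [vi], because a one-factor integral may contain any number of variables.

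We show that, for generic correlations, a finite formula needs at least $(N-1)/4$ factors. The obstruction lies at complex values of the correlations. Along a complex arc, the differential system of a Gaussian integral has a residue matrix $X$. We prove that $X^{K+1}=0$ for $K$ factors. Products of integrals do not inherit this identity. They do inherit the vanishing of the $(2K+1)$-fold commutator with $X$, and we show that this constrains every finite formula. The general integral violates the constraint.

Several ideas are borrowed. The identity $X^{K+1}=0$ is modelled on the monodromy theorem [vii]. The use of derivations to analyze formulas follows Ax and Wilkie, and the use of flat connections follows Blázquez-Sanz, Casale, Freitag and Nagloo [viii]. Other debts are noted where they occur.

Sect. 2 states the result for Gaussian integrals, and Sect. 3 treats orthant probabilities and Student-t integrals. Sect. 4 has the formalism. Sect. 5 deals with the residue matrix, and Sect. 6 with relations between integrals. Sect. 7 completes the proofs. Sect. 8 comments on applications and on what remains open.

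## 2. Finite Factor Formulas for Multivariate Gaussian Integrals

For a positive-definite matrix $\rho$ and upper limits $b=(b_1,\dots,b_N)$, let

$$I_N[b;\rho]=(2\pi)^{-N/2}(\det\rho)^{-1/2}\int_{-\infty}^{b_1}\!\cdots\int_{-\infty}^{b_N}\exp\left[-\tfrac12x^T\rho^{-1}x\right]dx. \tag{2.1}$$

A correlation matrix has $K$ factors if $\rho_{ij}=\sum_{\alpha=1}^Kc_{i\alpha}c_{j\alpha}$ for $i\ne j$, where the loadings $c_i\in\mathbb R^K$ satisfy $|c_i|<1$. With $\mathfrak N$ the cumulative normal,

$$I_N[b;\rho]=\int_{\mathbb R^K}\frac{e^{-|\varsigma|^2/2}}{(2\pi)^{K/2}}\prod_{i=1}^N\mathfrak N\!\left[\frac{b_i-c_i\cdot\varsigma}{\sqrt{1-|c_i|^2}}\right]d\varsigma. \tag{2.2}$$

We allow more building blocks than these. The *cut rank* of a symmetric matrix $\sigma$ is the largest rank of a block $\sigma_{S,S^c}$, with rows in a set $S$ and columns in its complement. A $K$-factor matrix has cut rank at most $K$, even with complex loadings. So does every matrix of size at most $2K+1$.

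The integral (2.1) continues analytically along every path of complex data on which no principal minor vanishes (Sect. 4). We call any such continuation a *branch*.

**Definition.** The class $\mathcal F_K$ of *finite $K$-factor formulas* is the smallest class of holomorphic germs, in any number of variables and at any base points, with the following properties.

(a) It contains all polynomials with complex coefficients.

(b) It is closed under composition and partial differentiation.

(c) It contains $f$ if $G(x,f(x))=0$ for some $G\in\mathcal F_K$ whose derivative in the last variable is nonzero at the base point.

(d) Let $\beta(x)$ be a vector and $\sigma(x)$ a symmetric matrix, of any size $M$, with entries in $\mathcal F_K$. If the principal minors of $\sigma$ are nonzero at the base point, and $\sigma(x)$ has cut rank at most $K$ for all $x$, then $\mathcal F_K$ contains every branch of $I_M[\beta(x);\sigma(x)]$.

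The class contains $\mathfrak N$, its inverse, $\exp$, $\log$, and algebraic functions at their regular points. For a $K$-factor matrix $\rho_f$, it contains

$$e^{J^T\rho_fJ/2}\,I_N[b-\rho_fJ;\rho_f]. \tag{2.3}$$

This is Eq. (2.1) for $\rho_f$ with the extra weight $e^{J\cdot x}$, and differentiation at $J=0$ gives every polynomial weight. Hence $\mathcal F_K$ contains every term of the perturbation series of Ref. iii, every partial sum, and every Padé approximant away from its poles.

**Theorem 1.** *Let $K\ge0$ and $N\ge4K+2$. Let $\rho$ be a fixed positive-definite $N\times N$ correlation matrix satisfying one of the following conditions.*

*(A) The correlations $\rho_{ij}$, $i<j$, are algebraically independent over $\mathbb Q$.*

*(B) The matrix has $K'\ge2K+1$ factors, and the loadings are algebraically independent over $\mathbb Q$.*

*Then at no point of $\mathbb R^N$ does the germ of $b\mapsto I_N[b;\rho]$ belong to $\mathcal F_K$.*

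Condition (A) holds for almost every matrix, and (B) for almost every choice of $K'$-factor loadings. Since $\rho$ is fixed, the constants, the length and the shape of the formula may depend on $\rho$ in any way.

Under (A), the least possible $K$ therefore satisfies

$$\frac{N-1}{4}\le K\le\left\lfloor\frac N2\right\rfloor. \tag{2.4}$$

The upper bound is immediate from the definition of cut rank. It is also realized by integrals of that dimension. In a tridiagonal integral, each constraint involves at most two consecutive independent normal variables, and conditioning on every second variable leaves a product of univariate probabilities.

## 3. Orthant Probabilities and Multivariate Student-t Integrals

We next set $b=0$ and let the correlations vary.

**Theorem 2.** *Let $N\ge4K+4$ be even. Then at no positive-definite correlation matrix does the germ of $\rho\mapsto I_N[0;\rho]$ belong to $\mathcal F_K$.*

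The Student-t integral with $\nu$ degrees of freedom is a constant times

$$\int_0^\infty y^{\nu-1}e^{-y^2/2}\,I_N[yb/\sqrt\nu;\rho]\,dy. \tag{3.1}$$

Expansion about a $K$-factor matrix gives $(K+1)$-dimensional integrals [iii]. For integer $\nu$, these are polynomial moments, over an orthant, of the Gaussian vector $(-y,\;x-yb/\sqrt\nu)$. Its covariance has cut rank at most $K+1$, so the terms lie in $\mathcal F_{K+1}$.

At $b=0$ the Student-t integral equals $I_N[0;\rho]$. By Theorem 2, for even $N\ge4K+8$, it has no finite expression in these terms that is valid for all $(b,\rho)$ near a point with $b=0$.

## 4. Formalism: The Differential System

Let $x$ be a centered Gaussian vector with covariance $\sigma$, indexed by $[M]=\{1,\dots,M\}$, and let $\beta$ be its upper limits. We write $Si$ for $S\cup\{i\}$, where $i\notin S$. Define

$$\Delta_S=\det\sigma_S,\qquad q_S=\tfrac12\beta_S^T\sigma_S^{-1}\beta_S,$$

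with $\sqrt{\Delta_\emptyset}=1$ and $q_\emptyset=0$. Conditionally on $x_S=\beta_S$, the standardized limits and the correlations are

$$\ell_{i|S}=\frac{\sqrt{\Delta_S}}{\sqrt{\Delta_{Si}}}\left(\beta_i-\sigma_{i,S}\sigma_S^{-1}\beta_S\right),\qquad r_{ij|S}=\frac{\mu_{ij|S}}{\sqrt{\Delta_{Si}}\sqrt{\Delta_{Sj}}}.$$

Here $\mu_{ij|S}=\Delta_S(\sigma_{ij}-\sigma_{i,S}\sigma_S^{-1}\sigma_{S,j})$. The usual Schur complement identities read

$$\ell_{i|S}^2=2(q_{Si}-q_S),\qquad \Delta_S\Delta_{Sij}+\mu_{ij|S}^2=\Delta_{Si}\Delta_{Sj}. \tag{4.1}$$

With $\iota=\sqrt{-1}$, put

$$g_{ij|S}=\exp\left(2\iota\arcsin r_{ij|S}\right)=\frac{\sqrt{\Delta_S}\sqrt{\Delta_{Sij}}+\iota\mu_{ij|S}}{\sqrt{\Delta_S}\sqrt{\Delta_{Sij}}-\iota\mu_{ij|S}}. \tag{4.2}$$

The numerator and denominator have product $\Delta_{Si}\Delta_{Sj}$. Also,

$$g_{ij|S}+g_{ij|S}^{-1}=2-4r_{ij|S}^2. \tag{4.3}$$

Define a matrix $Y$, indexed by subsets of $[M]$, by

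$$Y_{S,T}=(2\pi)^{-|S|/2}e^{-q_S}\Pr\left[x_i\le\beta_i\text{ for }i\in T\setminus S\mid x_S=\beta_S\right] \tag{4.4}$$

for $S\subseteq T$, and $Y_{S,T}=0$ otherwise. It is triangular and invertible. Its last column is

$$Y_{S,[M]}=\sqrt{\Delta_S}\,\Big(\prod_{i\in S}\frac{\partial}{\partial\beta_i}\Big)I_M[\beta;\sigma]. \tag{4.5}$$

The derivative of the probability in Eq. (4.4) with respect to $\ell_{i|S}$ is a normal density times the probability conditioned on $Si$. By Plackett's identity [v], its derivative with respect to $r_{ij|S}$ is a bivariate density times the probability conditioned on $Sij$. So we get $dY=AY$, where the nonzero entries of $A$ are

$$A_{S,S}=-dq_S,\qquad A_{S,Si}=d\ell_{i|S},\qquad A_{S,Sij}=\frac1{2\iota}\frac{dg_{ij|S}}{g_{ij|S}}. \tag{4.6}$$

This is a form of the system in Ref. vi. It supplies the analytic continuation used in Sect. 2. Since $Y$ is invertible,

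$$dA=A\wedge A. \tag{4.7}$$

The $\Delta_S$ with $S\neq\emptyset$ are distinct irreducible polynomials. Hence the variety with coordinates $\beta,\sigma,\sqrt{\Delta_S}$, all $\Delta_S\ne0$, is irreducible, and Eq. (4.7) is an algebraic identity on it over $\overline{\mathbb Q}$. It therefore holds for data in any field containing $\overline{\mathbb Q}$, with any choice of square roots, when $d$ is the Kähler differential.

## 5. Details of the Residue Matrix

Let $\mathbb F$ be the algebraically closed field of formal Puiseux series in $t$ over $\mathbb C$, and let $v$ denote the order in $t$. Take a symmetric matrix $\sigma$ over $\mathbb F$ with nonzero principal minors, and choose the roots $\sqrt{\Delta_S}$. The *residue matrix* $X$ has entries

$$X_{S,Sij}=v(g_{ij|S}), \tag{5.1}$$

and all other entries zero. Eqs. (4.2) and (4.3) give three facts.

- Changing the sign of $\sqrt{\Delta_S}$ changes the signs of row $S$ and column $S$ of $X$.
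- A perturbation of $\sigma$ of sufficiently high order, with nearby roots, leaves $X$ unchanged.
- If $v(r_{ij|S})\ge0$, then $X_{S,Sij}=0$.

**Proposition 1.** *If $\sigma$ has cut rank at most $K$, then $X^{K+1}=0$.*

For $\sigma$ of size $2n$, write $\Psi(\sigma)=(X^n)_{\emptyset,[2n]}$. It changes sign with $\sqrt{\Delta_{[2n]}}$ and does not depend on the other roots. Up to normalization, it is the iterated Dehn invariant of a spherical simplex [ix], evaluated with $v$ in each place. The next lemma uses an idea related to the first-entry condition for Feynman integrals [x].

**Lemma 1.** *Let $\sigma,\sigma'$ have size $2n$, nonzero entries and nonzero principal minors. If $v(\sigma_{ij})=v(\sigma'_{ij})$ for all $i,j$, then $\Psi(\sigma')=\pm\Psi(\sigma)$.*

*Proof.* After truncating, and replacing $t$ by a root of $t$, we may assume that the entries are Laurent polynomials. Consider the family $(1-z)\sigma+z\sigma'$. Remove from the $(t,z)$-plane the finitely many lines $z=\text{const}$ on which the leading coefficient of an entry vanishes. The lines $z=0$ and $z=1$ remain.

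Let $V'$ be the normalization of this surface in the field generated by all the $\sqrt{\Delta_S}$. Let $V\to V'$ be a resolution on which the divisors of $t$, $z$, $z-1$ and all the $g_{ij|S}$ together have simple normal crossings. For a component $E$ of $\{t=0\}\subset V$, define $X_E$ by Eq. (5.1) with the valuation $\operatorname{ord}_E/\operatorname{ord}_E(t)$.

Suppose that two such components $E,E'$ meet, with local equations $s=0$ and $s'=0$. At $\beta=0$ we have $dA=0$, so Eq. (4.7) gives $A\wedge A=0$. The coefficient of $ds\wedge ds'/(ss')$ at the crossing shows that $X_E$ and $X_{E'}$ commute.

They also have the same row $\emptyset$. Indeed, near any point of $\{t=0\}$, we have $r_{ij|\emptyset}^2=t^{-e}\times\text{unit}$ for an integer $e$. Write $g=g_{ij|\emptyset}$. If $e\le0$, Eq. (4.3) makes $g$ and $1/g$ integral, so $g$ is a unit. If $e>0$, then $t^eg$ and $t^e/g$ are integral and their sum is a unit, so one of them is a unit. In both cases $g$ is locally a power of $t$ times a unit, and the two valuations agree on it.

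By commutativity, $X_E^n-X_{E'}^n$ has $X_E-X_{E'}$ as a left factor. Its row $\emptyset$ therefore vanishes. So $(X_E^n)_{\emptyset,[2n]}$ is constant on each connected component of $\{t=0\}\subset V$.

An irreducible component of $\{t=0\}\subset V'$ contains points over both $z=0$ and $z=1$, since normalization is finite. Its preimage in $V$ is connected, by Zariski's main theorem. Hence one connected component of $\{t=0\}\subset V$ meets lifts of both lines $z=0$ and $z=1$. Each lift crosses just one $E$ at the meeting point, and no $g_{ij|S}$ has a zero or pole along the lift. The corresponding $X_E$ is thus the residue matrix of $\sigma$, respectively $\sigma'$, for some choice of roots. ∎

**Lemma 2.** *If $\sigma$ has size $2n$ and $\Psi(\sigma)\ne0$, then $\sigma$ has cut rank $n$.*

*Proof.* Assume first that no entry is zero. Regard the determinant as a polynomial in the entries with $i\le j$, and give the $(i,j)$ entry the weight $v_{ij}=v(\sigma_{ij})$. There are three cases.

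*Case 1: at least two monomials have least weight.* The symmetric determinant is irreducible. Kapranov's theorem [xi] says that, in this situation, its zeros over $\mathbb F$ with the prescribed orders $v_{ij}$ are Zariski dense among all its zeros. So one of them has all proper principal minors nonzero.

Add $t^m$ to its $(1,1)$ entry, with $m$ large, to obtain $\sigma'$. Then $\det\sigma'$ is nonzero and of arbitrarily high order. For $Sij=[2n]$, Eq. (4.1) shows that $1-r_{ij|S}^2$ has positive order. Thus the last column of the residue matrix of $\sigma'$ vanishes, and $\Psi(\sigma')=0$. This contradicts Lemma 1.

*Case 2: one monomial has least weight, and one of its exponents is odd.* Take $\sigma'_{ij}=\gamma_{ij}t^{v_{ij}}$, with algebraically independent complex numbers $\gamma_{ij}$, $i\le j$. The leading coefficient of $\det\sigma'$ is not a square in $\overline{\mathbb Q}(\gamma)$. Some automorphism of $\mathbb C$ fixes this field and negates the square root of that coefficient.

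Apply the automorphism to the coefficients of series. It preserves $v$, fixes $\sigma'$, and negates $\sqrt{\det\sigma'}$. Hence $\Psi(\sigma')=-\Psi(\sigma')$, which again contradicts Lemma 1.

*Case 3: one monomial has least weight, and its exponents are even.* It is then $\prod_{k=1}^n\sigma_{i_kj_k}^2$ for a perfect matching. Put $S=\{i_1,\dots,i_n\}$. Every other bijection $S\to S^c$ gives another such monomial, of larger weight. So $\det\sigma_{S,S^c}$ has a unique term of least order, and

$$v(\det\sigma_{S,S^c})=\tfrac12v(\det\sigma). \tag{5.2}$$

If $\sigma$ has zero entries, replace them by $t^m$. For large $m$ this changes neither $\Psi$ nor $v(\det\sigma)$. Eq. (5.2) for the perturbed matrix then shows that the corresponding unperturbed block is nonsingular. ∎

*Proof of Proposition 1.* An entry $(X^{K+1})_{S,T}$ vanishes unless $S\subset T$ and $|T\setminus S|=2K+2$. In that case it equals $\pm\Psi$ of the conditional covariance on $T\setminus S$ given $S$. For disjoint $U,W\subset T\setminus S$, the corresponding block of this covariance is

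$$\sigma_{U,W}-\sigma_{U,S}\sigma_S^{-1}\sigma_{S,W}.$$

Its columns lie in the column space of $\sigma_{U,S\cup W}$, so its rank is at most $K$. Lemma 2 gives $\Psi=0$. ∎

## 6. Details of the Relations Between Integrals

Let $\mathcal M$ be the field of meromorphic germs in variables $u$ at a point, with partial derivatives $\partial_i$. Let $\mathcal D$ be the $\mathcal M$-vector space of all $\mathbb C$-linear derivations of $\mathcal M$. No continuity is assumed, so these need not obey the chain rule for transcendental functions.

Take finitely many pairs $(\beta^{(j)},\sigma^{(j)})$ of holomorphic germs, with nonvanishing principal minors and a chosen branch. Let $Y$ and $A$ now be the block-diagonal matrices formed from their systems. In this section $d$ is the Kähler differential over $\overline{\mathbb Q}$. For any derivation $\delta$ of $\mathcal M$, the matrix $A(\delta)$ is obtained by replacing $d$ by $\delta$. Put

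$$\eta(\delta)=(\delta Y)Y^{-1}-A(\delta). \tag{6.1}$$

We have $\eta(\partial_i)=0$. A *relation* is a block-diagonal matrix $R$ over $\mathcal M$ such that

$$\operatorname{tr}[R\,\eta(\delta)]=0\quad\text{for all }\delta\in\mathcal D. \tag{6.2}$$

The relations form an $\mathcal M$-vector space $\mathcal R$.

Let $L\subset\mathcal M$ be a finitely generated extension of $\overline{\mathbb Q}$ containing the entries of all the pairs and their roots $\sqrt{\Delta_S}$. Embeddings into $\mathbb F$ will always fix $\overline{\mathbb Q}$. An embedding of a subfield extends to $L$, since $\mathbb F$ is algebraically closed and has infinite transcendence degree. An embedding of $L$ defines a block-diagonal residue matrix $X$ with rational entries.

**Proposition 2.** *For every embedding $L\to\mathbb F$, if $R\in\mathcal R$, then $[X,R]\in\mathcal R$.*

We need two lemmas.

**Lemma 3.** *Let $\delta'$ be a derivation of $\mathcal M$ with $\delta'\mathbb C\subseteq\mathbb C$. Then $\mathcal R$ is stable under $R\mapsto\delta'R-[A(\delta'),R]$.*

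*Proof.* Put $\theta=Y^{-1}\eta Y$ and $\mathcal C=Y^{-1}\mathcal RY$. Eq. (4.7) gives $d\theta=-\theta\wedge\theta$. That is, for any two derivations,

$$\delta_1\theta(\delta_2)-\delta_2\theta(\delta_1)=\theta([\delta_1,\delta_2])-[\theta(\delta_1),\theta(\delta_2)]. \tag{6.3}$$

In particular $\partial_i\theta(\delta)=\theta([\partial_i,\delta])$. So $\mathcal C$ is stable under the $\partial_i$, and its reduced echelon basis consists of constant matrices.

Let $C$ be one of these, and put $f=\operatorname{tr}[C\theta(\delta')]$. Since $[\partial_i,\delta']\in\mathcal D$, we get $\partial_if=0$. Thus $f\in\mathbb C$, and $\delta f=0$ for every $\delta\in\mathcal D$. Expand $\delta f$ by Eq. (6.3), using $[\delta,\delta']\in\mathcal D$ and $\operatorname{tr}[C\theta(\delta)]=0$. The result is

$$\operatorname{tr}\left[\left(\delta'C+[\theta(\delta'),C]\right)\theta(\delta)\right]=0.$$

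So $\delta'C+[\theta(\delta'),C]\in\mathcal C$. Conjugation by $Y$ gives the assertion for $R=YCY^{-1}$, and the Leibniz rule gives it for all $R$. ∎

**Lemma 4.** *Let $z,w\in\mathcal M$. Suppose that $dz-z\,dw$ is a $\overline{\mathbb Q}$-linear combination of forms $dg/g$, and of forms $d\ell$ with $\ell^2-2w\in\overline{\mathbb Q}$. Then $z\in\overline{\mathbb Q}$, and $z=0$ unless $w\in\overline{\mathbb Q}$.*

*Proof.* Assume $z\ne0$. The identity holds in a finitely generated subfield. Embed that field in $\mathbb F$ in any way, and replace $d$ by $d/dt$.

If $v(w)\ge0$, the combination has order at least $-1$. A negative $v(z)$ would give $z'-zw'$ the order $v(z)-1<-1$. So $v(z)\ge0$.

If $v(w)<0$, the combination has order at least $v(w)/2-1$, while $z'-zw'$ has order $v(z)+v(w)-1$. So $v(z)>0$.

Any element outside $\overline{\mathbb Q}$ can be sent to $1/t$. Since $v(z)$ is never negative, $z\in\overline{\mathbb Q}$. Then $v(z)=0$ always, so $v(w)$ is never negative, and $w\in\overline{\mathbb Q}$. ∎

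*Proof of Proposition 2.* The induction below is of the kind used to prove independence of hyperlogarithms [xii].

In each block, give the matrix unit at position $(S,T)$ the degree $|T|-|S|$ and the exponent $q_T-q_S$. Pass to the exterior power, of order $\dim\mathcal R$, of the space of block-diagonal matrices. Give each basis vector $a$ the sum of the degrees, and the sum $w_a$ of the exponents, of its factors.

Let $B$ be the matrix by which $[A,\cdot]$ acts there as a derivation. By Eqs. (4.1) and (4.6), $B_{aa}=dw_a$. An off-diagonal entry $B_{ac}$ vanishes unless $\deg c<\deg a$. If nonzero, it is either $\pm dg/(2\iota g)$, or $\pm d\ell$ with $\ell^2=2(w_a-w_c)$.

Let $z$ be the exterior product of a basis of $\mathcal R$. Normalize it so that $z_{a_0}=1$, where $a_0$ has least degree among its nonzero coordinates. By Lemma 3, $\delta'z-B(\delta')z$ is a multiple of $z$. The coordinate $a_0$ shows that the multiple is $-\delta'w_{a_0}$.

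Derivations preserving $\mathbb C$ separate Kähler forms. To see this, extend a transcendence basis of $\mathbb C$ to one of $\mathcal M$ and take the dual derivations. Therefore

$$dz_a-z_a\,d(w_a-w_{a_0})=\sum_{\deg c<\deg a}B_{ac}z_c. \tag{6.4}$$

Induction on the degree, using Lemma 4, shows that $z_a\in\overline{\mathbb Q}$, and that $z_a=0$ unless $w_a-w_{a_0}\in\overline{\mathbb Q}$. So both sides of Eq. (6.4) vanish.

Apply the given embedding to the right side and take the coefficient of $dt/t$. This sends $d\ell$ to $0$ and $dg/g$ to $v(g)$. Hence the derivation induced by $[X,\cdot]$ annihilates $z$. It follows that $[X,\cdot]$ preserves $\mathcal R$. ∎

## 7. Proofs of the Theorems

### *From a Formula to a Relation*

Let $h$ be a tuple of holomorphic germs in $u$, and let $f$ be a germ at the base value of $h$. Say that $\delta\in\mathcal D$ *respects* $f$ at $h$ if

$$\delta(f(h))=\sum_i(\partial_if)(h)\,\delta h_i.$$

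**Lemma 5.** *For $f\in\mathcal F_K$ and any such $h$, there are finitely many pairs $(\beta^{(j)},\sigma^{(j)})$ of cut rank at most $K$ with the following property. If all the blocks $\eta^{(j)}(\delta)$ vanish, then $\delta$ respects $f$ and all its derivatives at $h$.*

*Proof.* The germs respected at $h$ form an algebra containing the polynomials. It is closed under inverses and square roots of units. We use induction over the definition of $\mathcal F_K$, taking unions of the lists of pairs. Differentiation requires nothing.

For $f=F\circ H$, apply the hypothesis to $H$ at $h$ and to $F$ at $H(h)$, and use the chain rule.

For an implicit function, apply the hypothesis to $G$ at $(h,f(h))$. Applying $\delta$ to $G(h,f(h))=0$ shows that $f$ is respected. Its derivatives are rational expressions, with unit denominators, in the derivatives of $G$ at $(x,f(x))$. So they are respected too.

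For rule (d), add the pair $(\beta(h),\sigma(h))$ to the list. Since $\beta$ and $\sigma$ are respected, the condition $\delta Y=A(\delta)Y$ says that all entries of this $Y$ are respected. These entries, the derivatives of $\beta$ and $\sigma$, and the $\Delta_S^{\pm1/2}$ generate an algebra closed under differentiation. ∎

Suppose that one of the theorems fails. For Theorem 1, take $u=b$, $n=2K+1$ and $S_0=\{2n+1,\dots,N\}$. For Theorem 2, take $u$ to be the correlations, $b=0$, $n=N/2$ and $S_0=\emptyset$.

Let block $0$ be the system of $I_N[b;\rho]$, and let $y$ be the last column of $Y^{(0)}$. By Eq. (4.5), $y_{S_0}\in\mathcal F_K$. Lemma 5 with $h=u$ supplies further blocks $j\ge1$.

The data of block $0$ are algebraic over $\mathbb C(u)$, so $A^{(0)}(\delta)=\sum_iA^{(0)}(\partial_i)\,\delta u_i$ for $\delta\in\mathcal D$. Hence, whenever all $\eta^{(j)}(\delta)$ with $j\ge1$ vanish, so does

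$$\left(\delta y-A^{(0)}(\delta)y\right)_{S_0}=e_{S_0}^T\eta^{(0)}(\delta)\,y.$$

Here $e_{S_0}$ is a coordinate vector. These expressions are $\mathcal M$-linear in $\delta$. By linear algebra, there is a relation $R$ whose block $0$ is $ye_{S_0}^T$.

Choose an embedding $L\to\mathbb F$ and an integer $p\ge2K+1$. By Proposition 2, the $p$-fold commutator

$$\sum_{a=0}^p(-1)^{p-a}\binom pa X^aRX^{p-a}$$

is a relation. Every term contains a power of $X$ of at least $K+1$. By Proposition 1, all blocks $j\ge1$ vanish. What remains involves only the original integral. Writing $X$ and $\eta$ for block $0$ from now on, we have

$$\sum_{a=0}^p(-1)^a\binom pa\,e_{S_0}^TX^{p-a}\,\eta(\delta)\,X^ay=0\qquad(\delta\in\mathcal D). \tag{7.1}$$

### *Choice of the Embedding*

Call $\{1,2\},\dots,\{2n-1,2n\}$ the *couples*. We choose the embedding so that the correlation within each couple has order $-1$, and every other correlation has order at least $1$.

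Under (A), and in Theorem 2, send the correlations to algebraically independent constants times $t^{-1}$ or $t$. Under (B), include the loadings in $L$. Send $c_{2k-1,k}$ and $c_{2k,k}$, for $k\le n$, to constants times $t^{-1/2}$, and all other loadings to constants times $t^2$, again with algebraically independent constants.

Let $S$ be the union of $S_0$ and some couples. Then $\rho_S^{-1}=O(1)$, so conditioning on $S$ changes the remaining covariances by $O(t^2)$. If $\{i,j\}$ is not a couple, this gives $v(r_{ij|S})>0$ and $X_{S,Sij}=0$.

After changing signs, we may assume for this computation that $\sqrt{\Delta_S}$ has the leading term of $\prod\iota\rho_{2k-1,2k}$, taken over the couples in $S$. If $\{i,j\}$ is a couple, the numerator in Eq. (4.2) has the leading term of $2\iota\rho_{ij}\Delta_S$. The product of numerator and denominator has order $2v(\Delta_S)$. Hence $X_{S,Sij}=-2$.

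Summing over the orders in which couples can be added gives

$$(X^k)_{S_0,T}=\pm2^kk!\ne0 \tag{7.2}$$

whenever $T$ is the union of $S_0$ and $k$ couples.

Both proofs below use the matrix $\rho^*$ with all correlations equal to $-1/(N-1)$. Its proper principal minors are positive. Along the equicorrelated matrices, the determinant has a simple zero at $\rho^*$.

### *Proof of Theorem 1*

Take $p=n$ in Eq. (7.1). The row $e_{S_0}^TX^{n-a}$ is supported on sets of size $N-2a$. The column $X^ay$ is supported on sets of size at most $N-2a$. Since $\eta_{S,T}=0$ unless $S\subseteq T$, only diagonal entries of $\eta$ contribute. If $\delta$ annihilates $\mathbb C(b)$, these are $e^{q_S}\delta(e^{-q_S})$.

The form $q_{[N]}$ is not a rational linear combination of the other $q_S$. By algebraic independence, such an identity would hold identically in the correlations, or in the loadings, including complex ones. It would thus hold for equicorrelated matrices. But for $b=(1,\dots,1)$, only $q_{[N]}$ is unbounded as $\rho\to\rho^*$.

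Exponentials of distinct quadratic forms are linearly independent over $\mathbb C(b)$. So $e^{-q_{[N]}}$ is transcendental over the field generated by $\mathbb C(b)$ and the other $e^{-q_S}$. Choose $\delta\in\mathcal D$ that annihilates this field and has $\eta_{[N],[N]}(\delta)=1$. Eq. (7.1) becomes

$$(X^n)_{S_0,[N]}\,(2\pi)^{-N/2}e^{-q_{[N]}}=0.$$

This contradicts Eq. (7.2). ∎

### *Proof of Theorem 2*

Take $p=n-1\ge2K+1$, and let $\delta$ annihilate $\mathbb C(\rho)$. At $b=0$, the conditional probabilities in zero, one and two variables are $1$, $\tfrac12$ and $\tfrac14+\phi_{ij|S}/2\pi$, where $\phi_{ij|S}=\arcsin r_{ij|S}$.

Thus $\eta_{S,T}(\delta)=0$ for $|T\setminus S|\le1$, and $\eta_{S,Sij}(\delta)$ is a nonzero constant times $\delta\phi_{ij|S}$. By the same count of supports, only these last entries contribute to Eq. (7.1).

Put $T=\{3,\dots,N\}$. We claim that $\phi_{12|T}$ is transcendental over the field generated by $F=\mathbb C(\rho,\{\sqrt{\Delta_S}\})$ and all the other angles. Every angle has its partial derivatives in $F$. The Kolchin–Ostrowski theorem [xiii] says that if such elements are algebraically dependent over $F$, then a nontrivial constant linear combination of them lies in $F$. If the claim failed, there would be such a combination involving $\phi_{12|T}$.

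Continue this combination around $\det\rho=0$ near $\rho^*$. Only the root $\sqrt{\Delta_{[N]}}$ changes sign. Up to additive constants, the angles with $Sij=[N]$ change sign and the others are unchanged. Subtracting, we find that a nontrivial combination of the angles with $Sij=[N]$ is algebraic.

The sines of these angles are the negatives of the correlations of $\rho^{-1}$, which form algebraic local coordinates. Since $\arcsin$ is transcendental, no such combination exists. This proves the claim.

Choose $\delta$ that annihilates $F$ and the other angles, with $\delta\phi_{12|T}=1$. Eq. (7.1) now gives $(X^{n-1})_{\emptyset,T}=0$, contradicting Eq. (7.2). ∎

## 8. Applications and Open Cases

In a Gaussian copula model for credit risk, the probability that $N$ names all default is $I_N[b;\rho]$. Ref. iii suggests evaluating models with several factors through one-factor integrals. By Theorem 1, for a generic model with at least three factors and six names, no finite one-factor formula is exact on an open set of default thresholds. By rule (c), this remains true if the formula uses implied correlations found by solving nonsingular equations in other one-factor formulas. The same conclusion holds for digital options on lognormal assets, where $b$ is affine in the logarithms of the spot prices.

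These results concern exact formulas, and do not limit the accuracy of approximations. They cover factor integrals with the weights in Eq. (2.3), and do not cover $K$-dimensional integrals with arbitrary integrands. We have not treated individual matrices with algebraic entries, although any formula valid on an open set of matrices is excluded when $N\ge4K+2$. The factor of two in Eq. (2.4) remains open. For one factor, the undecided dimensions are $N=4$ and $N=5$.
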